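\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\Lens}{\mathsf{Lens}}
\newcommand{\Optic}{\mathsf{Optic}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\Opf}{\mathsf{Op}^{\mathrm{fin}}}
\newcommand{\Fam}{\mathsf{Fam}}
\newcommand{\Games}{\mathsf{Games}}
\newcommand{\Ctx}{\mathsf{Ctx}}
\newcommand{\Kl}{\mathsf{Kl}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\D}{\mathcal{D}}
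\newcommand{\cE}{\mathcal{E}}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\E}[1]{\mathbb{E}_{#1}\,}

\title{Compositional Game Theory, Conservatively:\\
Which Commutative Monads Extend Pure Open Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atkey et al.\ build categories of open games from arrows, bimodules and
gradings, and propose to study the embeddings between them. We determine
when pure open games survive the addition of a commutative monad $T$ on
$\Set$. If there is a monad morphism from $T$ to the identity, pure
games embed in games over $T$. If there is none, every strong monoidal
functor out of pure games that is compatible with $T$-valued coplay
forgets all equilibrium predicates, whatever its target. For a class of
affine monads that includes probability and nonempty nondeterminism, we
remove the compatibility assumption when the target is built from optics
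and an equilibrium bimodule. In particular, with strategy sets taken up
to bijection, every strong monoidal functor from pure to Bayesian open
games forgets equilibria, even on finite games. Randomness as such is
not the obstruction: a coin of rational bias $p\in(0,1)$ can be added
conservatively exactly when $p\neq 1/2$.
\end{abstract}

\section{Introduction}

Open games~\cite{GHWZ} are the morphisms of a symmetric monoidal
category, in which large games are assembled from small ones. The
original, \emph{pure}, open games are deterministic. Bayesian open
games~\cite{BHZ} add chance by replacing lenses with optics over the
distribution monad. Atkey, Gavranovi\'c, Ghani, Kupke, Ledent and
Nordvall Forsberg~\cite{CGTC} turn such replacements into a method. One
chooses an arrow for play and coplay, attaches equilibria by a bimodule,
and indexes by strategies. Each choice can be changed without redoing
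the others, so that every commutative monad has its own category of open
games. Their paper closes by proposing to compare the resulting
categories through embeddings.

The first embedding one would ask for is that of pure games into games
with an effect. Functions embed in stochastic maps and lenses embed in
stochastic optics, so one might expect pure games to embed in Bayesian
games. This would let an equation proved between pure games be reused
inside a model that also involves chance. The construction does not
supply such an embedding directly, because predicates are contravariant
in contexts: a pure game says nothing about the new, effectful contexts.
The question is whether a well chosen translation, context or monoid of
truth values can fill the gap.

We show that this is possible only when the effect can be removed again.
There are three steps. (i)~A monad morphism $T\to\Id$ gives an embedding
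of pure games in games over $T$. This is the easy direction. (ii)~If a
commutative monad $T$ on $\Set$ has no such morphism, then any monoidal
category that receives both pure games and lenses with $T$-valued
coplay, in agreement on pure lenses, identifies the predicates ``true''
and ``false'' (Theorem~\ref{thm:dichotomy}). The target is arbitrary, so
no redesign of it helps. (iii)~One could still try to re-encode the
lenses themselves. For \emph{sharp} monads with a fair coin, such as the
distribution monad, we show that every strong monoidal functor from
finite pure games to games built from optics forgets equilibria,
whichever bimodule is used (Theorem~\ref{thm:rigid} and
Corollary~\ref{cor:bayes}). Here strategy sets are taken up to
bijection, as in~\cite{CGTC}.

The closest negative result we know is that of Bolt, Hedges and
Zahn~\cite[\S3.4]{BHZ}, who show that one particular notion of context,
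a state paired with a continuation, does not give a monoidal category
over optics. Our results quantify over all targets in~(ii), and over all
bimodules and functors in~(iii). Known positive comparisons keep the
underlying effect fixed. These include Hedges' embedding of learners in
open games~\cite{learners} and the functor out of games with
agency~\cite{cyber}. The adjunction between pure and mixed-strategy
games in~\cite{probOG} treats games as objects and keeps their lenses
deterministic. Two of our tools come from elsewhere. The equations
defining a \emph{selector} are a weighted form of the height one
identities of universal algebra~\cite{taylor,wonderland}, and reading
such identities as a constraint system is standard~\cite{BBKO}. The
gluing argument in Section~\ref{sec:gluing} uses the triangle of
pairwise compatible marginals familiar from
contextuality~\cite{specker,AB}.

\section{Monads, Optics and Contexts}

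Composition $f\seq g$ is in diagrammatic order. \emph{Monoidal functor}
always means strong monoidal functor; our negative results do not need
symmetries to be preserved. We suppress associators and unitors, and
form large colimits in a larger universe when necessary.

Throughout, $T$ is a commutative monad on $\Set$, with unit $\eta$ and
symmetric monoidal Kleisli category $\Kl(T)$. For $t\in TX$ and
$g:X\to TY$ we write $\E{x\leftarrow t}g(x)\in TY$ for the Kleisli
extension of $g$ at $t$. Commutativity says that two independent
$\mathbb{E}$'s can be exchanged. We put
$t\otimes t'=\E{x\leftarrow t}\E{x'\leftarrow t'}\eta(x,x')$. This makes
$T1$ a commutative monoid acting on every $TX$. The \emph{marginals} of
$w\in T(X\times X')$ are $T\pi_1(w)$ and $T\pi_2(w)$. Elements $\eta(x)$
are \emph{pure}, as are Kleisli maps with only pure values. A
\emph{fair coin} is an element of $T2$ fixed by the swap of
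$2=\{0,1\}$. We write $\D$ for the finite distribution monad.

\begin{definition}[Lenses and optics]
The symmetric monoidal categories $\Lens_T$ and $\Optic_T$ have pairs of
sets as objects, with componentwise tensor and unit $I=(1,1)$, and
\begin{align*}
\Lens_T((X,S),(Y,R))&=(X\to Y)\times(X\times R\to TS),\\
\Optic_T((X,S),(Y,R))&=\int^{Z\in\Kl(T)}(X\to T(Z\times Y))\times(Z\times R\to TS).
\end{align*}
The components of a morphism of $\Lens_T$ are its \emph{play} and
\emph{coplay}, and $(f,b)\seq(f',b')$ has play $f\seq f'$ and coplay
$(x,q)\mapsto\E{r\leftarrow b'(fx,q)}b(x,r)$. We write
$\langle l\mid r\rangle$ for the optic represented by $(l,r)$, and
$\Lens$ for $\Lens_{\Id}$.
\end{definition}

See~\cite{riley} and~\cite[\S5]{CGTC} for optics,
and~\cite[\S6]{CGTC} for lenses with effectful coplay. There are strict
symmetric monoidal functors $\Lens\to\Lens_T\to\Optic_T$. The second
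sends $(f,b)$ to $\langle(\id,f)\mid b\rangle$, and is an isomorphism
for $T=\Id$. In both $\Lens_T$ and $\Optic_T$, the morphisms
$(Y,R)\to I$ are the functions $Y\to TR$; we call them
\emph{continuations}. We write $Y^+=(Y,1)$ and $R^-=(1,R)$, so that
$(Y,R)=Y^+\otimes R^-$. A function $f:Y\to Y'$ gives lenses
$f^+:Y^+\to Y'^+$ and $f^-:Y'^-\to Y^-$.

By an \emph{equilibrium bimodule} over a symmetric monoidal category $A$
we mean a strong commutative $A$-bimodule $B$ with a commutative monoid
structure $(\wedge,\top)$ preserved by the strength and by both actions.
We use the following results of Atkey et al.

\begin{proposition}[{\cite[\S\S4--5]{CGTC}}]\label{prop:source}
Let $A$ be a symmetric monoidal category.
\begin{enumerate}[(a)]
\item For an equilibrium bimodule $B$ there is a symmetric monoidal
category $A\times B$ with hom-sets $A(X,Y)\times B(X,Y)$. Its tensor is
induced by the componentwise strength, and
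\[(a,b)\seq(a',b')=\big(a\seq a',\ (b\cdot a')\wedge(a\cdot b')\big).\]
\item There is a symmetric monoidal category $\Fam(A)$ whose morphisms
are families of parallel morphisms of $A$, indexed by a set of
strategies and taken up to bijection of that set. Composition and tensor
take products of strategy sets.
\item The Boolean predicates on
$\Ctx_A(X,Y)=\int^{Z\in A}A(I,Z\otimes X)\times A(Z\otimes Y,I)$ form an
equilibrium bimodule.\footnote{The coend ranges over all of $A$, as
in~\cite{BHZ}. This is the construction of~\cite{CGTC} for the arrow
$\mathrm{Hom}_A$, with the two arguments of the context in the opposite
order.} The actions and strength are given by precomposition with the
actions and costrength of $\Ctx_A$, which absorb a morphism or a
parallel wire into the context.
\end{enumerate}
\end{proposition}

We put $\Games(A)=\Fam(A\times\Bool^{\Ctx_A})$, and regard a morphism of
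$A$ as a game with one strategy that is always in equilibrium. The
category of \emph{pure open games} is $\Op=\Games(\Lens)$, and that of
\emph{games over $T$} is $\Op_T=\Games(\Optic_T)$. \emph{Bayesian open
games} are $\Op_{\D}$. The operator $\Games$ preserves embeddings that
have a retraction:

\begin{proposition}\label{prop:retract}
Let $J:A\to A'$ and $\rho:A'\to A$ be strict symmetric monoidal functors
that are the identity on objects, with $\rho J=\id$. Then $J$ extends to
a faithful strict symmetric monoidal functor $\Games(A)\to\Games(A')$.
\end{proposition}
\begin{proof}
Applying $J$ or $\rho$ to both halves of a context gives maps
$J_*:\Ctx_A\to\Ctx_{A'}$ and $\rho_*:\Ctx_{A'}\to\Ctx_A$ with
$\rho_*J_*=\id$. The map $\rho_*$ commutes with the costrength, and
turns the actions of $Ja$ into those of $\rho Ja=a$. Hence
$(a,P)\mapsto(Ja,P\circ\rho_*)$ preserves composition and strength. It
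is injective because $P=P\circ\rho_*\circ J_*$. Now apply it to each
member of a family.
\end{proof}

\section{Pure Open Games and a Coin}

Before treating general monads we isolate the pure games that we need,
and show the obstruction in a two-player example.

\subsection{Tests}

A lens $I\to(X,S)$ is an element of $X$, so every lens from $I$ to a
tensor product is a tensor product of lenses. Hence
$\Ctx_{\Lens}((X,S),(Y,R))\cong X\times R^Y$, and $\Op$ is the usual
category of open games with equilibrium predicates. Let $\bot:I\to I$ be
the game with a single strategy, which is not an equilibrium.

\begin{definition}[Test]
For $P\subseteq R^Y$, the \emph{test} $\tau_P:(Y,R)\to(Y,R)$ has one
strategy, whose lens is the identity. It is in equilibrium in the
context $(y,h)$ if and only if $h\in P$.
\end{definition}

For a lens $\lambda:(Y,R)\to(Y',R')$, let
$\lambda^{-1}P=\{h:Y'\to R'\mid\lambda\seq h\in P\}$. The definitions of
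composition and tensor give
\begin{gather}
\tau_P\seq\tau_Q=\tau_{P\cap Q},\qquad \tau_{R^Y}=\id,\qquad
\tau_\emptyset=\bot\otimes\id,\label{eq:meet}\\
\tau_P\seq\lambda=\lambda\seq\tau_{\lambda^{-1}P},\label{eq:slide}\\
\id_{U^-}\otimes\tau_P=\tau_{\{h:Y\to U\times R\;\mid\;\pi_2\circ h\in P\}}.\label{eq:strength}
\end{gather}
For $y\in Y$, the closed game $y\seq\tau_P\seq h$ is $\id_I$ if $h\in P$
and $\bot$ otherwise.

Let $\Opf$ be the monoidal subcategory of $\Op$ consisting of the games
with finitely many strategies between pairs of nonempty finite sets. A
functor out of $\Op$ or $\Opf$ \emph{forgets equilibria} if it
identifies any two games that have the same strategies and the same
lenses.

\begin{lemma}\label{lem:forget}
A monoidal functor $F$ out of $\Op$ or $\Opf$ forgets equilibria if and
only if $F\bot=\id$.
\end{lemma}
\begin{proof}
The games $\bot$ and $\id_I$ differ only in their predicates.
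Conversely, if $\Gamma$ and $\Gamma'$ differ only in their predicates
then $\bot\otimes\Gamma=\bot\otimes\Gamma'$, so $F\bot=\id$ gives
$F\Gamma=F\Gamma'$.
\end{proof}

\subsection{Matching pennies}

The next definition asks little of a theory of games with effects. It
must accommodate pure games and effectful payoffs, and it need not be
built from contexts or bimodules.

\begin{definition}[Extension]
A \emph{$T$-extension} of pure open games is a monoidal category $\cE$
with monoidal functors $F:\Op\to\cE$ and $H:\Lens_T\to\cE$ whose
restrictions to $\Lens$ are equal as monoidal functors. It is
\emph{conservative} if $F$ is faithful.
\end{definition}

\begin{example}\label{ex:pennies}
Let $\alpha:I\to(2,2)$ be a player who chooses a move in $\{0,1\}$ to
maximise a payoff in $\{0,1\}$. Two such players choose $a$ and $b$, and
their payoffs also depend on a bit $r$ supplied by the environment.
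Consider the lenses $\lambda_0,\lambda_1:(2\times2,2\times2)\to2^-$ with
respective coplays
\[
((a,b),r)\mapsto(r,\ 1\oplus r)\qquad\text{and}\qquad
((a,b),r)\mapsto(a\oplus b\oplus r,\ 1\oplus a\oplus b\oplus r).
\]
For either value of $r$, all four profiles are equilibria under
$\lambda_0$. For either value of $r$, the lens $\lambda_1$ gives
matching pennies, which has no pure equilibrium. Thus
$(\alpha\otimes\alpha)\seq\lambda_i=\Gamma_i\otimes e$, where $e$ is the
unique lens $I\to2^-$ and $\Gamma_i$ is the closed game obtained by
setting $r=0$.

Now let $c:2^-\to I$ be the fair coin in $\Lens_{\D}$. Then
$e\seq c=\id_I$. Also $\lambda_0\seq c=\lambda_1\seq c$, as both pay
$(0,1)$ or $(1,0)$ with equal probability whatever the moves. In every
$\D$-extension, therefore,
\[
F\Gamma_0=F(\alpha\otimes\alpha)\seq H(\lambda_0\seq c)
=F(\alpha\otimes\alpha)\seq H(\lambda_1\seq c)=F\Gamma_1 .
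\]
A game with four equilibria is identified with a game that has none.
\end{example}

The example uses only lenses and utility maximisers. It rests on the
familiar gap between reasoning before and after a chance move. A pure
context fixes the payoffs of all moves jointly, whereas a stochastic
continuation records only the distribution of each.

\section{Selectors and Effectful Coplay}

Example~\ref{ex:pennies} used one equation of $\D$, the symmetry of the
coin. To treat an arbitrary monad we first describe morphisms $T\to\Id$
by equations that a single lens can express. We then check all of these
equations with two tests.

\subsection{Selectors}

For $t\in TX$ and $u:X\to T1$, the \emph{reweighting} of $t$ by $u$ is
$t^u=\E{x\leftarrow t}u(x)\cdot\eta(x)$.

\begin{definition}[Selector]
A \emph{selector} on a nonempty set $R$ is a function $\xi:TR\to R$ such
that
\begin{equation}\label{eq:selector}
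\xi\big(Tf(t^u)\big)=f(\xi t)
\end{equation}
for all $t\in TR$, $u:R\to T1$ and $f:R\to R$. A family of functions
$\xi_X:TX\to X$ is \emph{coherent} if \eqref{eq:selector} holds for all
functions $f:X\to X'$ between its index sets.
\end{definition}

\begin{lemma}\label{lem:restrict}
A selector on $R$ induces a coherent family on the nonempty sets of
cardinality at most $|R|$.
\end{lemma}
\begin{proof}
Take $i:X\to R$ and $q:R\to X$ with $q\circ i=\id$, and put
$\xi_X=q\circ\xi\circ Ti$. For $f:X\to X'$, with $i',q'$ chosen for
$X'$, we have
\[Ti'\big(Tf(t^u)\big)=T(i'\circ f\circ q)\big((Ti\,t)^{u\circ q}\big).\]
Applying $q'\circ\xi$ gives $\xi_{X'}(Tf(t^u))=f(\xi_Xt)$. The case
$f=\id$ shows that the choices are immaterial.
\end{proof}

\begin{proposition}\label{prop:selector}
There is a monad morphism $T\to\Id$ if and only if every nonempty set
has a selector.
\end{proposition}
\begin{proof}
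A monad morphism $T\to\Id$ is a family $\xi$ with $\xi\circ\eta=\id$ and
\begin{equation}\label{eq:bind}
\xi\big(\E{a\leftarrow t}g(a)\big)=\xi\big(g(\xi t)\big).
\end{equation}
These laws imply \eqref{eq:selector}.

Conversely, suppose every nonempty set has a selector. A coherent family
that includes the set $2$ is determined by $\xi_2$, since $\xi_X(t)$ is
the unique $x$ whose indicator function $\chi_x$ satisfies
$\xi_2(T\chi_x\,t)=1$. There is only a set of functions $T2\to2$, so one
of them arises from Lemma~\ref{lem:restrict} for arbitrarily large $R$.
The corresponding families agree wherever they overlap, and their union
is a coherent family $\xi$ on all nonempty sets. An element of
$T\emptyset$ would give an element of $T2$ fixed by both constant maps,
contradicting~\eqref{eq:selector}. So $T\emptyset=\emptyset$, and $\xi$
is a natural transformation $T\to\Id$ that is invariant under
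reweighting. Naturality at the maps $1\to X$ gives $\xi\circ\eta=\id$.

It remains to prove \eqref{eq:bind}. The marginals of $t\otimes t'$ are
reweightings of $t$ and $t'$, so $\xi(t\otimes t')=(\xi t,\xi t')$. Let
$t\in TA$ and $g:A\to TX$, and let $m(a)\in T1$ be the image of $g(a)$
under the map $X\to1$. Put
\[
a_0=\xi t,\qquad x_0=\xi\big(\E{a\leftarrow t}g(a)\big),\qquad
w=\E{a\leftarrow t}\E{x\leftarrow g(a)}\eta(a,x).
\]
The marginals of $w$ are $t^m$ and $\E{a\leftarrow t}g(a)$, so
$\xi w=(a_0,x_0)$.

Let $\varphi:A\times X\to X+\{\star\}$ send $(a_0,x)$ to $x$ and all
other pairs to $\star$. Let $u(a_0)=1$ and $u(a)=m(a)$ for $a\ne a_0$.
Let $v(\star)=m(a_0)$ and $v(x)=1$ for $x\in X$. Then
\[(T\varphi\,w)^v=T\varphi\big(t^u\otimes g(a_0)\big),\]
because both sides are $\E{a\leftarrow t}g'(a)$, where $g'(a_0)$ is the
image of $g(a_0)$ in $T(X+\{\star\})$ and
$g'(a)=m(a)\,m(a_0)\cdot\eta(\star)$ for $a\neq a_0$. Applying $\xi$
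gives $\varphi(a_0,x_0)=\varphi(a_0,\xi(g\,a_0))$, that is,
$x_0=\xi(g\,a_0)$.
\end{proof}

\subsection{Conservative extensions}

An equation satisfied by an effectful continuation forces it to pass the
corresponding pure test.

\begin{lemma}\label{lem:absorb}
Let $(\cE,F,H)$ be a $T$-extension and let $k:Y\to TR$. Suppose that
$g:Y\to Y$, $f_y:R\to R$ and $u_y:R\to T1$ satisfy
\[k(y)=Tf_y\big(k(gy)^{u_y}\big)\qquad\text{for all }y\in Y.\]
If $P\subseteq R^Y$ contains the function $y\mapsto f_y(h(gy))$ for
every $h\in R^Y$, then $F\tau_P\seq Hk=Hk$.
\end{lemma}
\begin{proof}
Let $U=Y\times R$. Let $\lambda:U^-\otimes(Y,R)\to(Y,R)$ be the pure
lens with play $g$ and coplay $(y,r)\mapsto((y,r),f_y(r))$. Let
$d:I\to U^-$ be the morphism of $\Lens_T$ with coplay
$(y,r)\mapsto u_y(r)$. The hypothesis on $k$ says that
$k=(d\otimes\id)\seq\lambda\seq k$ in $\Lens_T$. By \eqref{eq:slide} and
\eqref{eq:strength}, the hypothesis on $P$ gives
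$(\id\otimes\tau_P)\seq\lambda=\lambda$ in $\Op$. Using the interchange
law in $\cE$ and $F\lambda=H\lambda$, we get
\begin{align*}
F\tau_P\seq Hk
&=F\tau_P\seq(Hd\otimes\id)\seq F\lambda\seq Hk\\
&=(Hd\otimes\id)\seq(\id\otimes F\tau_P)\seq F\lambda\seq Hk\\
&=(Hd\otimes\id)\seq F\lambda\seq Hk\;=\;Hk.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For a commutative monad $T$ on $\Set$, the following are equivalent.
\begin{enumerate}[(i)]
\item There is a monad morphism $T\to\Id$.
\item The functor $\Lens\to\Optic_T$ extends to a faithful strict
symmetric monoidal functor $\Op\to\Op_T$.
\item There is a $T$-extension $(\cE,F,H)$ in which $F$ does not forget
equilibria.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). A monad morphism preserves $\otimes$, which is
defined from $\eta$ and $\mathbb{E}$. It therefore induces a strict
symmetric monoidal retraction $\Kl(T)\to\Set$. Applied to both halves of
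an optic, this gives a retraction $\Optic_T\to\Optic_{\Id}\cong\Lens$,
and Proposition~\ref{prop:retract} applies.

(ii)$\Rightarrow$(iii). Take $\cE=\Op_T$, and for $H$ the composite
$\Lens_T\to\Optic_T\to\Op_T$.

(iii)$\Rightarrow$(i). Suppose (i) fails, and let $(\cE,F,H)$ be any
$T$-extension. By Proposition~\ref{prop:selector}, some nonempty set $R$
has no selector. Let $C$ be the set of triples $c=(t,u,f)$ with
$t\in TR$, $u:R\to T1$ and $f:R\to R$, and write $\hat c=Tf(t^u)\in TR$.
Fix $r_*\in R$, put $Y=\{*\}+TR+C$, and define $k:Y\to TR$ by
\[k(*)=\eta(r_*),\qquad k(t)=t,\qquad k(c)=\hat c .\]
Consider the subsets of $R^Y$ given by
\begin{align*}
P&=\{h\mid h(c)=h(\hat c)\text{ for all }c\in C\},\\
Q&=\{h\mid h(c)=f(h(t))\text{ for all }c=(t,u,f)\in C\}.
\end{align*}
An element of $P\cap Q$ would restrict to a selector $TR\to R$, so
$P\cap Q=\emptyset$.

We apply Lemma~\ref{lem:absorb} twice. Both times, for $y\notin C$ we
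take $gy=y$, $f_y=\id$ and $u_y=1$. For $c=(t,u,f)$ we first take
$gc=\hat c$, $f_c=\id$ and $u_c=1$, which gives $F\tau_P\seq Hk=Hk$. We
then take $gc=t$, $f_c=f$ and $u_c=u$, which gives $F\tau_Q\seq Hk=Hk$.
By~\eqref{eq:meet},
\[F\bot\otimes Hk=F\tau_\emptyset\seq Hk=F\tau_P\seq F\tau_Q\seq Hk=Hk .\]
Finally precompose with the image of the lens $*:I\to(Y,R)$. Since
$k(*)$ is pure, $*\seq k=\id_I$. Hence $F\bot=\id$, and $F$ forgets
equilibria by Lemma~\ref{lem:forget}.
\end{proof}

So either a conservative $T$-extension exists, and $\Op_T$ is already
one, or every $T$-extension loses all equilibria. In the second case the
effect is never run in the proof. It occurs only after moves other than
the move $*$ that is actually played.

\section{Functors into Games Based on Optics}

Theorem~\ref{thm:dichotomy} assumes that a pure lens is sent to itself.
A monoidal functor need not do this. For instance,
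$(X,S)\mapsto(X^n,S^n)$ runs $n$ copies of a lens side by side. A
stochastic continuation on the copies can describe the payoffs of
several moves jointly, which is the information missing in
Example~\ref{ex:pennies}. We now rule out every re-encoding, for the
following class of monads.

\begin{definition}[Sharp monad]
A commutative monad $T$ is \emph{sharp} if it is affine ($T1\cong1$),
its unit is injective, and:
\begin{enumerate}
\item[(S1)] if one marginal of $w\in T(X\times X')$ is pure, then $w$ is
the tensor product of its marginals;
\item[(S2)] if $t\otimes t=T\Delta(t)$, where $\Delta$ is the diagonal,
then $t$ is pure.
\end{enumerate}
\end{definition}

Condition (S1) is Jacobs' strong affineness~\cite{jacobs}. Finitely
supported distributions, countably supported distributions, nonempty
subsets and nonempty finite subsets all form sharp monads, as one sees
by looking at supports. For the rest of this section $T$ is sharp. We
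use three consequences.
\begin{itemize}
\item By (S1), a Kleisli map $X\to X\otimes X$ whose marginals are both
the identity is $\Delta$. This uniqueness of copying is well known for
positive Markov categories~\cite{fritz}.
\item By (S2), a Kleisli map that commutes with $\Delta$ is pure.
\item $T\emptyset=\emptyset$. Indeed, by affineness the image in $T2$ of
an element of $T\emptyset$ would equal both $\eta(0)$ and $\eta(1)$.
\end{itemize}

\subsection{Monoidal functors on forward wires}

The \emph{forward part} of an optic
$\langle l\mid r\rangle:(X,S)\to(Y,R)$ is the $Y$-marginal of $l$. As
$T$ is affine, this defines a strict monoidal functor
$\Optic_T\to\Kl(T)$.

\begin{lemma}\label{lem:pure}
The functor $\Lens_T\to\Optic_T$ is faithful, and its image consists of
the optics with pure forward part.
\end{lemma}
\begin{proof}
Let $l_Z$ be the marginal of $l:X\to T(Z\times Y)$ on $Z$. The Kleisli
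map $b=(l_Z\otimes\id_R)\seq r$ depends only on the optic
$\langle l\mid r\rangle$. Together with the forward part, it recovers a
morphism of $\Lens_T$ from its image. If the forward part is a pure map
$f$, then (S1) gives $l=(\id,f)\seq(l_Z\otimes\id_Y)$. Sliding $l_Z$
across the coend gives
$\langle l\mid r\rangle=\langle(\id,f)\mid b\rangle$.
\end{proof}

Every monoidal functor is monoidally isomorphic to one that preserves
the unit strictly, and we assume this from now on.

\begin{lemma}\label{lem:forward}
Let $G$ be a monoidal functor from nonempty finite sets, with their
cartesian product, to $\Optic_T$. Then, up to renaming singletons,
$GY=(LY)^+$ for sets $LY$, and $Gf=(Lf)^+$ for functions $Lf$.
\end{lemma}
\begin{proof}
Write $GY=(LY,KY)$. Forward parts make $L$ a monoidal functor to
$\Kl(T)$. Let $\phi:L(Y\times Y')\to LY\otimes LY'$ be its coherence
isomorphism. Since $1$ is terminal in $\Kl(T)$, the marginals of $\phi$
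are $L\pi_1$ and $L\pi_2$. So both marginals of $L\Delta\seq\phi$ are
the identity, and $L\Delta\seq\phi=\Delta$. By naturality every $Lf$
commutes with $\Delta$, and is therefore pure. Now $\phi$ has pure
marginals, so it is pure by (S1). Its inverse then commutes with
$\Delta$ and is pure too. By Lemma~\ref{lem:pure}, $G$ is a monoidal
functor into $\Lens_T$.

It remains to show that $KY$ is a singleton. A point $y:1\to Y$ gives a
point $Ly\in LY$. For a map of pointed sets $f:(Y,y)\to(Y',y')$, let
$Kf:KY'\to KY$ be the Kleisli map obtained by evaluating the coplay of
$Gf$ at the state $Ly$. The formulas for composition and tensor in
$\Lens_T$ make $K$ a contravariant monoidal functor from pointed finite
sets, with their cartesian product, to $\Kl(T)$. Its coherence
isomorphisms are the coplays of those of $G$, evaluated at the base
points.

Fix $(Y,y)$. Choose binary operations $m_1,m_2$ on $Y$, both with
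two-sided unit $y$, such that $m_1(x,x)=x$ and $m_2(x,x)=y$ for all $x$.
The unit laws say that both marginals of
\[Km_i:KY\to K(Y\times Y)\cong KY\otimes KY\]
are the identity. Both maps are therefore $\Delta$, so $Km_1=Km_2$ and
$K(\Delta\seq m_1)=K(\Delta\seq m_2)$. The left side is the identity of
$KY$, and the right side factors through $K1=1$. Thus $T(KY)$ is
nonempty and $\eta_{KY}$ is constant. Since $T\emptyset=\emptyset$ and
$\eta$ is injective, $KY$ is a singleton.
\end{proof}

\subsection{Supports of continuations}

Fix an equilibrium bimodule $B$ over $\Optic_T$, put
$\cE=\Optic_T\times B$, and let
\[F:\Opf\to\Fam(\cE)\]
be a monoidal functor with $F\bot\neq\id$. We suppress its coherence
isomorphisms, so that $F(Y,R)$ means $F(Y^+)\otimes F(R^-)$.

We first dispose of strategies. The number of strategies is
multiplicative, so every factor of an identity has exactly one. This
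applies to the coherence isomorphisms of $F$. It also applies to
$F\gamma$ when $\gamma$ is a lens or a test $\tau_P$ with
$P\neq\emptyset$, because then $x\seq\gamma\seq h=\id_I$ for suitable
lenses $x$ and $h$. The games $\bot$ and $\tau_\emptyset$ are built from
these. So $F$ sends all lenses and tests to games with one strategy,
that is, to morphisms of $\cE$.

We regard an optic $a$ as the morphism $(a,\top)$ of $\cE$, and write
$\bar g$ for the optic underlying a morphism $g$ of $\cE$. Both
operations are strict monoidal functors. Put
$G\gamma=\overline{F\gamma}$. Since $\Optic_T(I,I)\cong T1$ is a
singleton, $G\bot=\id$. From $\bot\otimes\tau_P=\bot\otimes\id$ we then
get $G\tau_P=\id$. The scalars of $\cE$ form the commutative monoid
$B(I,I)$, which we write multiplicatively. By
Proposition~\ref{prop:source}(a), any composite from $I$ to $I$
satisfies
\begin{equation}\label{eq:product}
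g_1\seq\cdots\seq g_n=\prod_{i=1}^n\big(\bar g_1\seq\cdots\seq\bar g_{i-1}\seq g_i\seq\bar g_{i+1}\seq\cdots\seq\bar g_n\big).
\end{equation}
In particular, replacing some of the $g_i$ by $\bar g_i$ produces a
divisor of the original scalar.

From now on each finite set of moves $Y$ has a base point $*$, which we
also view as a lens $*:I\to(Y,R)$. A lens is \emph{pointed} if its play
preserves base points. The functor $F$ may attach nontrivial elements of
$B$ to lenses. The next lemma allows us to cancel them.

\begin{lemma}\label{lem:unit}
For every optic $k:G(Y,R)\to I$, the scalar $F(*)\seq k$ is invertible.
\end{lemma}
\begin{proof}
We have $*=p\otimes e$, where $p:I\to Y^+$ picks the base point and $e$
is the unique lens $I\to R^-$. By \eqref{eq:product} and interchange,
$F(*)\seq k$ is the product of $Fp\seq k'$ and $Fe\seq k''$, where
$k'=(\id\otimes Ge)\seq k$ and $k''=(Gp\otimes\id)\seq k$.

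By Lemma~\ref{lem:forward}, applied to $Y\mapsto G(Y^+)$, there is only
one optic $G(Y^+)\to I$. So $k'=Gq$ for the unique lens $q:Y^+\to I$.
Hence $Fp\seq k'$ divides $Fp\seq Fq=1$.

Let $\mu=\Delta^-:R^-\otimes R^-\to R^-$, so that
$(e\otimes\id)\seq\mu=\id=(\id\otimes e)\seq\mu$. Then
\[
Fe\seq k''=Fe\seq(\id\otimes Ge)\seq G\mu\seq k''
=Ge\seq(Fe\otimes\id)\seq G\mu\seq k''.
\]
This divides $Ge\seq(Fe\otimes\id)\seq F\mu\seq k''=Ge\seq k''=1$.
\end{proof}

\begin{proposition}\label{prop:support}
One can assign a nonempty set $s(k)\subseteq R^Y$ to every optic
$k:G(Y,R)\to I$, in such a way that for every pointed lens $\lambda$
with codomain $(Y,R)$,
\begin{equation}\label{eq:natural}
s(G\lambda\seq k)=\{\lambda\seq h\mid h\in s(k)\}.
\end{equation}
\end{proposition}
\begin{proof}
For $P\subseteq R^Y$ put $v(k,P)=G(*)\seq F\tau_P\seq k$. By
\eqref{eq:meet}, \eqref{eq:product} and $G\tau_P=\id$,
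\[
v(k,P\cap Q)=v(k,P)\,v(k,Q),\qquad v(k,R^Y)=1,\qquad v(k,\emptyset)=F\bot\neq1 .
\]
So the sets $P$ with $v(k,P)=1$ form a proper filter on the finite set
$R^Y$. Let $s(k)$ be its least element.

Let $\lambda:(Y',R')\to(Y,R)$ be pointed and put
$\delta=G(*)\seq F\lambda\seq k$. This scalar divides
$F(*\seq\lambda)\seq k=F(*)\seq k$, so it is invertible by
Lemma~\ref{lem:unit}. For a set $P$ of functions $Y'\to R'$, apply $F$
to \eqref{eq:slide}, place the result between $G(*)$ and $k$, and expand
by \eqref{eq:product}. This gives
\[v(G\lambda\seq k,P)\;\delta=\delta\;v(k,\lambda^{-1}P).\]
Hence $s(G\lambda\seq k)\subseteq P$ if and only if
$s(k)\subseteq\lambda^{-1}P$, which is~\eqref{eq:natural}.
\end{proof}

\subsection{Gluing continuations}\label{sec:gluing}

Write $G(R^-)=(M,N)$. By Lemma~\ref{lem:forward},
$G(Y,R)=(LY\times M,N)$, so an optic $k:G(Y,R)\to I$ is just a function
$LY\times M\to TN$. For an inclusion $i:Y'\to Y$ of pointed sets, put
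\[k|_{Y'}=G(i^+\otimes\id)\seq k=k\circ(Li\times\id_M).\]
By \eqref{eq:natural}, $s(k|_{Y'})$ is the set of restrictions to $Y'$
of the members of $s(k)$.

Each $h\in R^Y$ is a lens $(Y,R)\to I$. We can therefore define, for
$w\in T(R^Y)$, the continuation
\[\mix(w):z\mapsto\E{h\leftarrow w}(Gh)(z).\]
Precomposition with an optic $\langle l\mid r\rangle$ sends $k$ to
$x\mapsto\E{(p,z)\leftarrow l(x)}\E{n\leftarrow k(z)}r(p,n)$. As $T$ is
commutative, this operation commutes with $\mathbb{E}_{h\leftarrow w}$.
Hence for every lens $\lambda$ with codomain $(Y,R)$,
\begin{equation}\label{eq:mix}
G\lambda\seq\mix(w)=\mix\big(T(\lambda\seq-)(w)\big).
\end{equation}
In particular, $\mix(w)|_{Y'}$ is $\mix$ of the marginal of $w$ on
$R^{Y'}$. Moreover, for a nonempty finite set $\Omega$, an element
$t\in T\Omega$ and a function $j:\Omega\to R^Y$,
\begin{equation}\label{eq:image}
s\big(\mix(Tj\,t)\big)\subseteq j(\Omega).
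\end{equation}
To see this, apply \eqref{eq:mix} and \eqref{eq:natural} to the pointed
lens $(Y,R)\to(1,\Omega)$ with coplay $(y,\omega)\mapsto j(\omega)(y)$.

Fix $r_*\in R$. When we display a function $Y\to R$ as a tuple, we omit
its value at $*$, which is understood to be $r_*$. The key fact is that
$s$ must treat two independent samples as if they were correlated.

\begin{lemma}\label{lem:triangle}
Let $t\in TR$ and $f:R\to R$, and regard $t\otimes Tf(t)$ as an element
of $T(R^{\{*,0,2\}})$. Every $h\in s(\mix(t\otimes Tf(t)))$ satisfies
$h(2)=f(h(0))$.
\end{lemma}
\begin{proof}
Let $Y=\{*,0,1,2\}$, with faces $Y_{ij}=\{*,i,j\}$. Define three
elements of $T(R^Y)$:
\begin{align*}
w_0&=\E{r\leftarrow t}\E{r'\leftarrow t}\eta(r,r,fr'),\\
w_1&=\E{r\leftarrow t}\eta(r,r,fr),\\
w_2&=\E{r\leftarrow t}\E{r'\leftarrow t}\eta(r,r',fr').
\end{align*}
Since $T$ is affine, $w_i$ and $w_j$ have the same marginal on $Y_{ij}$.
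It is $T\Delta(t)$ on $Y_{01}$, it is $T(\id,f)(t)$ on $Y_{12}$, and it
is $t\otimes Tf(t)$ on $Y_{02}$. So $\mix(w_i)$ and $\mix(w_j)$ agree on
the image $Z_{ij}$ of $LY_{ij}\times M$ in $LY\times M$.

Define $k:LY\times M\to TN$ to be their common value on each $Z_{ij}$,
and $\mix(w_0)$ outside these three sets. This is consistent because any
two faces share an index $i\in\{0,1,2\}$, and on both of them $k$ is
required to be $\mix(w_i)$.

The restrictions of $k$ to $Y_{01}$ and $Y_{12}$ are those of
$\mix(w_1)$. By \eqref{eq:image}, every $h\in s(k)$ therefore has
$h(0)=h(1)$ and $h(2)=f(h(1))$, and hence $h(2)=f(h(0))$. Finally
$k|_{Y_{02}}=\mix(t\otimes Tf(t))$, and every member of
$s(k|_{Y_{02}})$ is the restriction of a member of $s(k)$.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $T$ be a sharp monad and $B$ an equilibrium bimodule over
$\Optic_T$. If some monoidal functor $\Opf\to\Fam(\Optic_T\times B)$
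does not forget equilibria, then every nonempty finite set has a
selector.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:forget}, such a functor $F$ has $F\bot\neq\id$, so the
results above apply. Let $R$ be nonempty and finite, and let
$V\subseteq TR$ be finite. Put $Y=\{*\}+V\times\{0,2\}$. Let
$w\in T(R^Y)$ be the tensor product with factor $t$ at $(t,0)$ and at
$(t,2)$, and with factor $\eta(r_*)$ at $*$. Choose $h\in s(\mix(w))$.

Suppose that $t$ and $t'=Tf(t)$ lie in $V$. The marginal of $w$ on
$\{*,(t,0),(t',2)\}$ is $t\otimes Tf(t)$, so Lemma~\ref{lem:triangle}
gives $h(t',2)=f(h(t,0))$. The case $f=\id$ gives $h(t,2)=h(t,0)$ for
all $t\in V$. Thus $\xi(t)=h(t,0)$ satisfies $\xi(Tf\,t)=f(\xi t)$
whenever $t$ and $Tf(t)$ lie in $V$.

As $V$ was arbitrary, compactness of the product space $R^{TR}$ gives a
function $TR\to R$ that satisfies all these equations. Reweighting is
trivial for an affine monad, so this function is a selector.
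\end{proof}

\begin{corollary}\label{cor:bayes}
Let $T$ be a sharp monad.
\begin{enumerate}[(a)]
\item If $T$ has a fair coin, then for every equilibrium bimodule $B$,
every monoidal functor from $\Op$ or $\Opf$ to $\Fam(\Optic_T\times B)$
forgets equilibria. In particular, every monoidal functor from pure to
Bayesian open games forgets equilibria.
\item If $T$ is finitary, then there is a faithful monoidal functor
$\Op\to\Op_T$ if and only if there is a monad morphism $T\to\Id$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) A selector on $2$ would send the coin to a fixed point of the swap.
Now use Theorem~\ref{thm:rigid} and Lemma~\ref{lem:forget}.

(b) One direction is Theorem~\ref{thm:dichotomy}. For the other,
Theorem~\ref{thm:rigid}, Lemma~\ref{lem:restrict} and compactness of
$\prod_{n\geq1}n^{Tn}$ give a coherent family on the nonempty finite
sets. As $T\emptyset=\emptyset$, it is natural on all finite sets. A
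finitary functor is the left Kan extension of its restriction to finite
sets, so the family extends to a natural transformation $T\to\Id$. Its
components are selectors, and Proposition~\ref{prop:selector} applies.
\end{proof}

\section{Other Effects and Other Games}

The following examples locate the boundary drawn by our theorems, and
show what remains possible beyond it.

\begin{example}[Standard effects]
A monad with a fair coin has no morphism to $\Id$. This includes every
monad with $T\emptyset\neq\emptyset$. So pure games have no conservative
extension by distributions, subdistributions, subsets, nonempty subsets,
multisets or the maybe monad. They do have one by the writer monad of a
commutative monoid, and by the reader monad of a nonempty set.
\end{example}

\begin{example}[Biased coins]
For rational $p\in(0,1)$, let $\D_p$ be the smallest submonad of $\D$
that contains the coin $(p,1-p)$. Pure games have a conservative
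$\D_p$-extension if and only if $p\neq1/2$. The case $p=1/2$ is a fair
coin. Otherwise, after exchanging $p$ and $1-p$ if necessary, the
numerator of $p$ in lowest terms has a prime factor $\ell$. Consider the
distributions whose probabilities are rationals with denominators prime
to $\ell$. Reduction modulo $\ell$ is a monad morphism from these to the
monad of $\mathbb{F}_\ell$-linear combinations. The distributions that
reduce to a pure element form a submonad with a morphism to $\Id$. It
contains the coin, which reduces to $(0,1)$, and so it contains $\D_p$.
The resulting embedding evaluates predicates at the outcome singled out
modulo $\ell$. It does not take expectations.
\end{example}

\begin{example}[Infinite sets are needed]
Let $\mathbb{B}$ be a nontrivial complete atomless Boolean algebra, and
let $TX$ be the set of $X$-indexed partitions of unity in $\mathbb{B}$,
with zero parts allowed. This is a commutative monad, with
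$(\E{x\leftarrow t}g(x))(y)=\bigvee_xt(x)\wedge g(x)(y)$. An ultrafilter
picks one part of every finite partition, and so retracts the Kleisli
category on finite sets onto finite sets. By
Proposition~\ref{prop:retract}, $\Opf$ embeds in the games built from
optics over that category. A monad morphism $T\to\Id$, however, would
give a subset of $\mathbb{B}\cong T2$ containing exactly one part of
\emph{every} partition. Every nonzero element splits in two, so the
nonzero elements outside this subset are dense. A maximal antichain of
them is then a partition with no part in the subset, a contradiction.
Hence every $T$-extension of the whole of $\Op$ forgets equilibria.
\end{example}

\begin{example}[Best response]
On a singleton strategy set, a best response relation is the same thing
as an equilibrium predicate, and the two compose in the same way. Our
negative results use only games with one strategy in the source, and
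Theorem~\ref{thm:rigid} reduces to such games in the target. They
therefore also hold when the source or the target is replaced by its
best response version~\cite[\S6]{CGTC}.
\end{example}

\begin{example}[Adding the effect last]
For a symmetric monoidal category $A$, applying $\D$ to the hom-sets
gives a symmetric monoidal category $\D A$ containing $A$. Thus
$\Fam(\D(\Lens\times\Bool^{\Ctx_{\Lens}}))$ contains both $\Op$ and a
fair coin. Here the morphisms $\lambda_0\seq c$ and $\lambda_1\seq c$ of
Example~\ref{ex:pennies} are different lotteries over payoff tables. So
chance can be added after the equilibrium bimodule, at the price of
distinguishing random payoff functions that have the same distribution
at every move. By Theorem~\ref{thm:dichotomy}, some equation of
$\Lens_{\D}$ has to be given up.
\end{example}

\begin{example}[Pure games as a subquotient]
The Bayesian games all of whose optics are pure lenses form a monoidal
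subcategory of $\Op_{\D}$. Restricting predicates along
$\Ctx_{\Lens}\to\Ctx_{\Optic_{\D}}$ is a strict monoidal functor from
this subcategory to $\Op$. The map of contexts is injective, since
$(x,h)$ is recovered from its image by taking marginals, so the functor
is full. Pure games are therefore a quotient of a subcategory of
Bayesian games. By Corollary~\ref{cor:bayes}, this quotient has no
monoidal section.
\end{example}

\section{Conclusions and Future Work}

The operators of~\cite{CGTC} allow lenses to be exchanged for effectful
optics while keeping a monoidal category of games. We have shown that
the exchange keeps the pure games as well exactly when the commutative
monad has a morphism to the identity. When it has none, no other
$T$-extension retains any information about equilibria. For sharp monads
with a fair coin, neither does any monoidal functor into games built
from optics and an equilibrium bimodule.

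Theorem~\ref{thm:rigid} has two restrictions that
Theorem~\ref{thm:dichotomy} does not. It needs sharpness, and so says
nothing about re-encodings into games over the maybe monad. It also
counts strategies, and so does not cover targets in which games are
identified up to bisimulation, as in the preprint version of~\cite{BHZ}.
We do not know whether either restriction can be removed.

Finally, our source category has always been that of pure games. For a
morphism of commutative monads $S\to T$ with a retraction,
Proposition~\ref{prop:retract} embeds $\Op_S$ in $\Op_T$. It remains to
find the exact condition for general $S$, and in particular to determine
which effects can be added conservatively to Bayesian games.

\end{document}
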